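# Generalized Fractional Programming With Heavy-Tailed Smoothing

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Smoothing the max function in a Dinkelbach-type method is usually seen as a way to ease the auxiliary problems at the price of an error. We show that it also changes the number of auxiliary problems. We consider compact feasible sets, exactly solved auxiliary problems, and any smooth convex approximation with a bounded error. Let $\kappa$ be the ratio of the largest to the smallest denominator. When $\kappa$ and the initial error, measured in units of the smoothing parameter, are large enough, we determine the worst-case number of iterations up to a factor that depends only on the error bound of the approximation. The answer is governed by the tail of its gradient. For a fixed number of ratios and a fixed such initial error, the order is $\kappa/\ln\kappa$ for the entropy-type function and $\kappa^{2d/(2d+1)}$ for the recursive function of depth $d$. No function does better than $\sqrt\kappa$, and a function tuned to $\kappa$ attains this order. If the parameter is halved repeatedly, then an explicit heavy-tailed function needs only $O(\ln^2\kappa)$ auxiliary problems per halving.

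**Keywords.** Generalized fractional programming, Dinkelbach-type method, approximation approach, user interaction, worst-case analysis

## 1 Introduction

A generalized fractional programming (GFP) problem asks for the minimum of the largest of $m$ ratios. The standard solution method is the extension of the procedure of [Dinkelbach, 1967] given in [Crouzeix, Ferland and Schaible, 1985]. It solves a sequence of nonsmooth auxiliary problems, and each one is guaranteed to reduce the error by the factor $1-1/\kappa$. Here $\kappa$ is the ratio of the largest to the smallest value of the denominators. This number can be very large, for instance in rational approximation.

In [Birbil, Frenk and Zhang, 2004] the max function in the auxiliary problems is replaced by a smooth approximation, whose accuracy is set by a parameter $\varepsilon$ that the decision maker chooses. Two approximations are proposed there, an entropy-type function and a recursive function. The analysis uses only their error bounds, the iteration bound is proportional to $\kappa$ for both, and the experiments show no clear winner. The same paper observes, in its Example 2.1, that an inexact solution of an auxiliary problem can give a longer step than the exact one. This raises a question. Does smoothing produce such longer steps systematically, and if so, which approximation function is best?

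To our knowledge, earlier work has not addressed this question. Studies of inexact or regularized auxiliary problems show that convergence, or its rate, survives the error [Roubi, 2002; Lin and Sheu, 2005; Strodiot, Crouzeix, Ferland and Nguyen, 2008]. Normalizing the ratios gives fast local convergence under additional assumptions [Crouzeix, Ferland and Schaible, 1986; Borde and Crouzeix, 1987]. Sharp global results are available for a single ratio [Radzik, 1992; Dadush, Koh, Natura and Végh, 2023; Wang, Chen and Xia, 2026]. Approximations of the max function are usually compared by their error at a given smoothness, and by that measure the entropy-type function is nearly optimal [Samakhoana and Grimmer, 2025].

The main idea of this paper is that the number of iterations depends on a different feature, namely the weight that the approximation gives to an argument far below the maximum. A step is short when a ratio with a large denominator has little slack. A slowly decaying weight rewards the auxiliary problem for creating that slack. We turn this into a formula that is correct up to a constant factor for every approximation function, once $\kappa$ and the initial error are large enough (Theorem 3.1). We obtain a second formula for the case in which the decision maker revises the parameter (Theorem 4.1). Table 1 lists the consequences. All its lower bounds are attained by linear problems, while the upper bounds need no convexity.

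**Table 1:** Worst-case orders for fixed $m$ and $\kappa\to\infty$. Here $D$ is the initial error and $\beta$ is the error bound of the approximation. In the middle column $D/\varepsilon\ge2(1+\beta)$ is fixed. The last column gives the coefficient of $\ln(D/\eta)$ for a target error $\eta\le D/\kappa$.

| Approximation function | Fixed parameter | Revised parameter |
|---|---|---|
| Entropy-type | $\kappa/\ln\kappa$ | $\kappa/\ln\kappa$ |
| Recursive, depth $d$ | $\kappa^{2d/(2d+1)}$ | $\kappa^{1-1/(2d)}$ |
| Log-Cauchy (Example 2.3) | $\sqrt\kappa\,\ln\kappa$ | $\ln^2\kappa$ |
| Lower bound for every function | $\sqrt\kappa$ | $\ln\kappa$ |

Our results concern the Dinkelbach update without normalization, and we count auxiliary problems rather than the work inside them. Methods that abandon this update can avoid a polynomial dependence on $\kappa$ by other means. Examples are bisection and, for convex data, the methods of centers in [Boyd and El Ghaoui, 1993; Nemirovski, 1997]. The benefit of keeping all slacks large is the idea behind those methods of centers; see also [Burke, Goldstein, Tseng and Ye, 1993]. The telescoping argument in Lemma 3.1 is modeled on the single-ratio analysis of [Radzik, 1992].

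## 2 Generalized Fractional Programming and The Smoothed Dinkelbach Method

In this section we fix the problem, the algorithm and the approximation functions. Let $I:=\{1,\dots,m\}$ with $m\ge2$, and consider

$$\lambda^*:=\min_{x\in X}p(x),\qquad p(x):=\max_{i\in I}\frac{f_i(x)}{g_i(x)}.\tag{P}$$

We write $f$ and $g$ for the vectors of numerators and denominators, $\mathbf 1$ for the vector of ones, and $e_i$ for the $i$th unit vector.

**Assumption 2.1** *The set $X\subseteq\mathbb R^n$ is nonempty and compact, $f$ and $g$ are continuous, and $1\le g_i(x)\le\kappa$ for all $x\in X$ and $i\in I$, where $\kappa\ge2$.*

The lower bound $1$ is obtained by dividing all numerators and denominators by one constant.

**Assumption 2.2** *The function $\Pi:\mathbb R^m\to\mathbb R$ is convex and continuously differentiable, and for some $\beta>0$ it satisfies $0\le\Pi(y)-\max_i y_i\le\beta$ for all $y$.*

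Both assumptions hold throughout. For $\varepsilon>0$ put

$$\phi_\varepsilon(\lambda,x):=\varepsilon\,\Pi\Big(\frac{f(x)-\lambda g(x)}{\varepsilon}\Big),\qquad \phi_\varepsilon(\lambda):=\min_{x\in X}\phi_\varepsilon(\lambda,x).$$

The following is Algorithm 3.1 of [Birbil, Frenk and Zhang, 2004], with the auxiliary problems solved to optimality and with the tolerance of their Section 4.1 set to $\varepsilon$.

**Algorithm 2.1** Fixed Parameter

1. Take $x_0\in X$ and put $k:=1$.
2. Put $\lambda_k:=p(x_{k-1})$ and compute a minimizer $x_k$ of $\phi_\varepsilon(\lambda_k,\cdot)$ over $X$.
3. If $\phi_\varepsilon(\lambda_k)\ge-\varepsilon$, then return $(\lambda_k,x_{k-1})$. Otherwise increase $k$ by one and go to Step 2.

The *number of iterations* $K$ is the number of times that the test in Step 3 fails, so $K+1$ auxiliary problems are solved. We denote by $N(\kappa,R)$ the supremum of $K$ over all problems with $m$ ratios, all $\varepsilon$ and $x_0$ with $\lambda_1-\lambda^*\le R\varepsilon$, and all choices of minimizers.

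Our analysis rests on the nonincreasing *weight function*

$$w(t):=\inf\{\partial_i\Pi(y):\ y\in\mathbb R^m,\ i\in I,\ \max_j y_j-y_i\le t\},\qquad t\ge0.$$

**Lemma 2.1** *The gradient of $\Pi$ is nonnegative, its components sum to one, and $\Pi(y+\tau\mathbf 1)=\Pi(y)+\tau$. Moreover, $0\le w\le1/m$, and for every $t>0$,*

$$t\,w(t)\le\int_0^t w(u)\,du\le\frac{\beta}{m-1}.\tag{2.1}$$

*Proof.* Let $\mu=\nabla\Pi(y)$. For $z\in\mathbb R^m$ and $\tau>0$ we have $\tau\mu^\top z\le\Pi(y+\tau z)-\Pi(y)\le\tau\max_i z_i+\beta$. Hence $\mu^\top z\le\max_i z_i$. The choices $z=-e_i$ and $z=\pm\mathbf 1$ give the first sentence, and $y=0$ then shows $w\le1/m$.

Now start from $y=0$ and lower the components $2,\dots,m$ to $-t$, one after another. The maximum stays zero, so each move lowers $\Pi$ by at least $\int_0^t w$. The total decrease is at most $\beta$. □

It is convenient to work with slacks. We define

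$$s(\lambda,x):=\frac{\lambda g(x)-f(x)}{\varepsilon},\qquad A(s):=-\Pi(-s),\qquad h(\lambda):=\max_{x\in X}A(s(\lambda,x))=-\frac{\phi_\varepsilon(\lambda)}{\varepsilon}.$$

The function $A$ is concave, the function $h$ is increasing, and the algorithm stops as soon as $h(\lambda_k)\le1$. Furthermore,

$$\min_i s_i-\beta\le A(s)\le\min_i s_i,\qquad\text{and}\qquad\partial_iA(s)\ge w(s_i)\ \text{ if } s\ge0.\tag{2.2}$$

**Lemma 2.2** *For $\lambda\ge\lambda^*$ we have $(\lambda-\lambda^*)/\varepsilon-\beta\le h(\lambda)\le\kappa(\lambda-\lambda^*)/\varepsilon$. In particular, Algorithm 2.1 can stop only if $\lambda_k-\lambda^*\le(1+\beta)\varepsilon$.*

*Proof.* At an optimal solution of (P), all slacks are at least $(\lambda-\lambda^*)/\varepsilon$. At any $x\in X$ some ratio is at least $\lambda^*$, and its slack is at most $\kappa(\lambda-\lambda^*)/\varepsilon$. Now apply (2.2). □

We next compute the weight function in three cases. We write $a\asymp b$ if $a/b$ lies between two positive constants that depend only on $m$. We call $\Pi$ *strict* if $\nabla\Pi(y)=\nabla\Pi(z)$ implies that $y-z$ is a multiple of $\mathbf 1$.

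**Example 2.1** The entropy-type function $\Pi(y)=\ln\sum_i e^{y_i}$ is strict, with $\beta=\ln m$ and $w(t)=1/(1+(m-1)e^t)$.

**Example 2.2** The recursive function of [Birbil, Fang, Frenk and Zhang, 2005] places $y_1,\dots,y_m$ at the leaves of a binary tree of depth $d$. At each inner node it combines the values of the two children by

$$\Pi_2(a,b)=\tfrac12\Big(a+b+\sqrt{(a-b)^2+1}\Big).$$

A balanced tree has $d=\lceil\log_2m\rceil$. The value of a node exceeds its largest leaf by an amount in $[0,d/2]$, so $\beta=d/2$. We claim that

$$w(t)\asymp t^{-2d},\qquad t\ge1.\tag{2.3}$$

Put $q(u):=\frac12(1-u/\sqrt{1+u^2})$. This function is decreasing, takes values in $(0,1)$, and satisfies $q(u)\asymp(1+u)^{-2}$ for $u\ge0$. By the chain rule, $\partial_i\Pi$ is the product of the numbers $q(b-a)$ along the path from leaf $i$ to the root, where $a$ is the value of the current node and $b$ is that of its sibling.

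If $\max_jy_j-y_i\le t$, then $b-a\le t+d/2$ at each step. Hence $w(t)\ge q(t+d/2)^d$. Conversely, take a leaf $i$ of depth $d$ and set $y_i=0$. Give the value $\ell t/d$ to all leaves of the $\ell$th sibling subtree met on the way up. Then $b-a\ge t/d-d/2$ at each of the $d$ steps, so $w(t)\le q(t/d-d/2)^d$. This proves (2.3).

The gradient determines every $q(b-a)$, and hence every difference $b-a$. Therefore $\Pi$ is strict.

**Example 2.3** Let $v:(0,\infty)\to(0,\infty)$ be smooth, with $v'<0$, $v(0+)=\infty$ and $\int_0^\infty v=1/m$. Put $V(u):=\int_u^\infty v$ and

$$\Pi(y):=\min_{\tau>\max_jy_j}\Big\{\tau+\sum_{i\in I}V(\tau-y_i)\Big\}.$$

This form is the optimized certainty equivalent of [Ben-Tal and Teboulle, 1986], and the same implicit normalization is used in [Audibert and Bubeck, 2009].

The expression in braces is jointly convex, so $\Pi$ is convex. The minimizer $\tau(y)$ is the unique solution of $\sum_iv(\tau-y_i)=1$, and it is smooth by the implicit function theorem. Hence $\partial_i\Pi(y)=v(\tau(y)-y_i)$, and $\Pi$ is strict. Letting $\tau\downarrow\max_jy_j$ in the braces gives

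$$\max_jy_j<\tau(y)\le\Pi(y)\le\max_jy_j+1.$$

Consequently, $\beta=1$ and

$$v(t+1)\le w(t)\le v(t),\qquad t>0.\tag{2.4}$$

The choice $v(u)=1/\big(m\,u\,(\pi^2+\ln^2u)\big)$ meets all the conditions. We call the resulting $\Pi$ the *log-Cauchy function*. It does not depend on $\kappa$.

## 3 The Number of Iterations With a Fixed Parameter

For $1\le h\le T$ we define

$$\omega(t):=\max\Big\{w(t),\frac1\kappa\Big\},\qquad F_T(h):=\sup_{h\le u\le T}\frac1{u\,\omega(u)},\qquad Q(T):=\int_1^TF_T(h)\,dh,$$

and we put

$$B(\kappa,R):=\inf_{T\ge1}\Big\{\frac{\kappa R}{T}+Q(T)\Big\}.$$

The first term will count the long steps and the second the short ones. Since $\omega\le1/2$, we have $Q(T)\ge2\ln T$.

**Theorem 3.1** *For every $R>0$ we have $N(\kappa,R)\le1+2B(\kappa,R)$. If $\kappa$ and $R$ are at least $32(2+\beta)^2$, then also*

$$N(\kappa,R)\ge c(\beta)\,B(\kappa,R),$$

*where $c(\beta)>0$ depends only on $\beta$.*

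We prove the two bounds in the next two subsections. Dividing $f$ by $\varepsilon$, we may take $\varepsilon=1$ in both proofs.

### 3.1 The Upper Bound

Write $h_k:=h(\lambda_k)$. The following estimate is used again in Section 4.

**Lemma 3.1** *If $\lambda_1-\lambda^*\le R\varepsilon$ and $h_1>1$, then for every $T\ge1$,*

$$K\le1+\frac{2\kappa R}{T}+\frac12\log_2T+\frac1{\ln2}\int_1^{\min\{T,h_1\}}F_T(h)\,dh.$$

*Proof.* For $k\le K$ put $s^k:=s(\lambda_k,x_k)$. All its components are at least $h_k>1$, and

$$\Delta_k:=\lambda_k-\lambda_{k+1}=\min_{j\in I}\frac{s^k_j}{g_j(x_k)}.$$

If the index $i$ attains this minimum, then

$$1<h_k\le s_i^k=\Delta_k\,g_i(x_k)\le\kappa\Delta_k.\tag{3.1}$$

Since $\sum_k\Delta_k\le R$, the number $K$ is finite. The sequence $h_k$ is decreasing.

Call $k$ *short* if $\Delta_k\le T/(2\kappa)$, and *long* otherwise. There are at most $2\kappa R/T$ long indices. Suppose that there are $n_s\ge1$ short ones, and let $a$ be the first. By (3.1) we have $h_a\le\min\{T,h_1\}$. Put $D_k:=\min\{\Delta_k,T/(2\kappa)\}$.

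Fix a short index $k>a$, with $i$ as in (3.1). For $0\le\tau\le D_{k-1}$ consider

$$H(\tau):=A\big(s^k+\tau g(x_k)\big),\qquad u(\tau):=(\Delta_k+\tau)\,g_i(x_k).$$

The number $u(\tau)$ is the $i$th component of the argument of $A$. Hence $1<H(\tau)\le u(\tau)\le T$. We have $H(0)=h_k$, and since $x_k$ was feasible in the previous auxiliary problem,

$$H(D_{k-1})\le A\big(s(\lambda_{k-1},x_k)\big)\le h_{k-1}.$$

By Lemma 2.1 and (2.2),

$$H'(\tau)\ge\max\{1,\ g_i(x_k)\,w(u(\tau))\}\ge g_i(x_k)\,\omega(u(\tau)).$$

The definition of $F_T$ now gives $F_T(H(\tau))H'(\tau)\ge g_i(x_k)/u(\tau)=1/(\Delta_k+\tau)$. We integrate, and use $\Delta_k=D_k$ and $1+r\ge2\sqrt r$, to obtain

$$\int_{h_k}^{h_{k-1}}F_T\ \ge\ \ln\Big(1+\frac{D_{k-1}}{D_k}\Big)\ \ge\ \ln2+\frac12\ln\frac{D_{k-1}}{D_k}.\tag{3.2}$$

For a long index $k>a$ we have $D_{k-1}\le D_k$, and so $\int_{h_k}^{h_{k-1}}F_T\ge0\ge\frac12\ln(D_{k-1}/D_k)$. Summing over $a<k\le K$ yields

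$$\int_{h_K}^{h_a}F_T\ \ge\ (n_s-1)\ln2+\frac12\ln\frac{D_a}{D_K}.$$

Finally, $D_a>1/\kappa$ and $D_K\le T/(2\kappa)$, so $D_a/D_K\ge1/T$. The stated bound follows. □

Since $\ln T\le Q(T)/2$ and $5/(4\ln2)<2$, the lemma gives $K\le1+2\kappa R/T+2Q(T)$ for all $T\ge1$. This is the upper bound of Theorem 3.1.

### 3.2 The Matching Lower Bound

We construct a problem on which (3.2) is tight up to a constant. Put $\gamma:=2+\beta$ and $\rho:=16\gamma^2$.

**Lemma 3.2** *Let $\kappa,R\ge2\rho$. There is a problem with a finite feasible set and $\lambda_1-\lambda^*\le R\varepsilon$, on which a run of Algorithm 2.1 makes at least*

$$\frac{B(\kappa,R)}{64\gamma\rho\,(1+\log_2\rho)}$$

*iterations before the error drops to $(1+\beta)\varepsilon$.*

*Proof.* Write $B:=B(\kappa,R)$, so that $0<B\le\kappa R$. Put $T:=2\rho\kappa R/B\ge2\rho$ and $F:=F_T$. Then $\kappa R/T=B/(2\rho)$, and the definition of $B$ gives $Q(T)\ge B/2$. By (2.1),

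$$\omega(h)\le\frac1{16\gamma}\qquad\text{for }h\ge\rho.\tag{3.3}$$

We set

$$G:=2\kappa\,\omega(T)\in[2,\kappa],\qquad h_1:=\min\{T,GR/2\}\ge2\rho,\qquad\lambda_1:=h_1/G.$$

Suppose that $h_k=G\lambda_k\in[\rho,T]$ is given. Choose $u\in[h_k,T]$ with $u\,\omega(u)\le2/F(h_k)$. Choose $z$ and $i$ such that $\max_jz_j-z_i\le u$ and $\mu:=\nabla\Pi(z)$ satisfies $\mu_i\le2\omega(u)$. The vector $c:=\Pi(z)\mathbf 1-z$ has the properties

$$c\ge0,\qquad c_i\le u+\beta,\qquad A(c)=0,\qquad\nabla A(c)=\mu.\tag{3.4}$$

Let $\bar g$ have $i$th component $\max\{1,G/(4\omega(u))\}$ and all other components one. Since $\omega(T)\le\omega(u)$, we have $\bar g\le\kappa\mathbf 1$. Also $\mu^\top\bar g\le1+G/2\le G\le\kappa$. Hence the segment from $\bar g$ to $\kappa\mathbf 1$ contains a vector $g^k$ with $\mu^\top g^k=G$. We introduce a new feasible point $x_k$ with

$$g(x_k):=g^k,\qquad f(x_k):=\lambda_kg^k-h_k\mathbf 1-c.$$

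Its slack at $\lambda_k$ is $h_k\mathbf 1+c$. By (3.4) and concavity,

$$A(s(\lambda,x_k))\le h_k+G(\lambda-\lambda_k)=G\lambda\quad\text{for all }\lambda,\text{ with equality at }\lambda_k.\tag{3.5}$$

Put $\lambda_{k+1}:=p(x_k)$ and $h_{k+1}:=G\lambda_{k+1}$. Then $\lambda_k-\lambda_{k+1}\ge1/\kappa$. Looking at the $i$th ratio and using (3.3), we also obtain

$$h_k-h_{k+1}\le G\,\frac{h_k+u+\beta}{g_i^k}\le4\gamma\,u\,\omega(u)\le\frac{8\gamma}{F(h_k)}\le8\gamma\,h_k\,\omega(h_k)\le\frac{h_k}2.\tag{3.6}$$

We continue until the first index $J$ with $h_{J+1}<\rho$. Note that $h_{J+1}\ge\rho/2$.

Add two points $x_0$ and $x^*$ with $g(x_0)=g(x^*)=\mathbf 1$, $f(x_0)=\lambda_1\mathbf 1$ and $f(x^*)=-(\rho/2)\mathbf 1$. Let $X:=\{x_0,\dots,x_J,x^*\}$. Then $\lambda^*=-\rho/2$ and $\lambda_1-\lambda^*\le R$. For $1\le k\le J$ we have

$$A(s(\lambda_k,x_0))\le0,\qquad A(s(\lambda_k,x^*))\le\lambda_k+\rho/2\le h_k.$$

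Together with (3.5), this shows that $x_k$ solves the $k$th auxiliary problem and that $h(\lambda_k)=h_k>1$. So the algorithm can visit $x_1,\dots,x_J$, and its error exceeds $\rho/2>1+\beta$ throughout.

It remains to bound $J$. The function $h\mapsto hF(h)$ is nondecreasing, because for $h\le u\le h'$ we have $1/(u\,\omega(u))\le1/(h\,\omega(h'))\le h'F(h')/h$. Hence (3.6) gives

$$\int_{h_{k+1}}^{h_k}F\le2F(h_k)(h_k-h_{k+1})\le16\gamma,$$

and so $\int_\rho^{h_1}F\le16\gamma J$. The same monotonicity gives $\int_1^\rho F\le\rho F(\rho)\ln\rho$ and $\int_\rho^{h_1}F\ge\rho F(\rho)\ln2$. Therefore

$$\int_1^{h_1}F\le16\gamma\,(1+\log_2\rho)\,J.$$

If $h_1=T$, then the left side is $Q(T)\ge B/2$. Otherwise $h_1=\kappa R\,\omega(T)$. Since $F\ge1/(T\omega(T))$ and $h_1-1\ge h_1/2$, the left side is then at least $\kappa R/(2T)=B/(4\rho)$. In both cases the bound follows. □

This completes the proof of Theorem 3.1.

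### 3.3 Linear Problems and The Choice of The Approximation Function

The problem in Lemma 3.2 is not convex. For the functions of Section 2, however, the worst-case order is already attained by linear problems.

Let $D>0$, and let $z$, $i$ and $t$ satisfy $\max_jz_j-z_i\le t$. Put $\mu:=\nabla\Pi(z)$ and $G:=1+(\kappa-1)\mu_i$. For a sufficiently large $M$ consider the problem with data

$$X:=\{x\in[-M,M]^m:\mu^\top x\ge0\},\qquad f(x):=x,\qquad g:=\mathbf 1+(\kappa-1)e_i,\tag{3.7}$$

and start from $x_0:=Dg$. Every feasible point has a nonnegative component, so $\lambda^*=0$ and $\lambda_1=D$.

**Lemma 3.3** *Let $0<\lambda\le D$ and $\varepsilon>0$ satisfy $\phi_\varepsilon(\lambda)<-\varepsilon$ in problem (3.7). Then $\varepsilon<\lambda G$, and the auxiliary problem has a minimizer $x$ with*

$$\lambda-p(x)\le\frac{\lambda G+\varepsilon(t+\beta)}{\kappa}.\tag{3.8}$$

*If $\Pi$ is strict, then this is the only minimizer.*

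*Proof.* Let $c:=\Pi(z)\mathbf 1-z$ and $E:=\mu^\top c\ge0$. As in (3.4), we have $A(c)=0$, $\nabla A(c)=\mu$ and $c_i\le t+\beta$. By concavity, every $x\in X$ satisfies

$$A(s(\lambda,x))\le\mu^\top s(\lambda,x)-E\le\lambda G/\varepsilon-E.\tag{3.9}$$

Since $h(\lambda)>1$, this gives $\varepsilon<\lambda G\le\kappa D$. Now take

$$x:=\lambda g-(\lambda G-\varepsilon E)\mathbf 1-\varepsilon c.$$

This point satisfies $\mu^\top x=0$, and it is bounded in terms of $\kappa$, $D$ and $c$. So it is feasible for a large $M$ that does not depend on $\lambda$ or $\varepsilon$. Its slack is $(\lambda G/\varepsilon-E)\mathbf 1+c$, which gives equality in (3.9). The $i$th ratio then yields (3.8).

Any minimizer gives equality in (3.9), and hence has $\nabla A(s(\lambda,x))=\mu$ and $\mu^\top x=0$. For a strict $\Pi$ these two conditions determine $x$. □

Let now $R\ge2(1+\beta)$ and $D=R\varepsilon$. For a given $t$, choose $z$ and $i$ with $\mu_i\le w(t)+1/\kappa$. By Lemma 2.2 the algorithm cannot stop while $\lambda_k>D/2$. By (3.8) there is a run in which every step is at most $D\,(w(t)+3/\kappa+t/(\kappa R))$. Hence, already for linear problems,

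$$N(\kappa,R)\ge\frac12\Big(w(t)+\frac3\kappa+\frac t{\kappa R}\Big)^{-1}\qquad\text{for all }t\ge0.\tag{3.10}$$

This many iterations are spent on halving the initial error.

**Corollary 3.1** *Fix $m$. Let $\kappa$ be sufficiently large and $R\ge2(1+\beta)$.*

1. *For the entropy-type function and $R\le\ln\kappa$, we have $N(\kappa,R)\asymp\kappa R/\ln\kappa$.*
2. *For the recursive function of depth $d$ and $R\le\kappa^{1/(2d)}$, we have $N(\kappa,R)\asymp(\kappa R)^{2d/(2d+1)}$.*
3. *For the log-Cauchy function and $R\le\kappa/\ln^2\kappa$, we have $N(\kappa,R)\asymp\sqrt{\kappa R}\,\ln\kappa$.*

*The lower bounds hold for linear problems whose auxiliary problems have unique minimizers at every iteration that is counted.*

*Proof.* We use $N\le1+2\kappa R/T+2Q(T)$ for the upper bounds and (3.10) for the lower bounds.

In the first case take $T=\frac12\ln\kappa$. Then $Q(T)\le(\ln T)/w(T)\le m\sqrt\kappa\,\ln T$, which is $O(\kappa/\ln\kappa)$. In (3.10) take $t=\ln\kappa$, for which $w(t)\le1/\kappa$.

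In the second case take $T=t=(\kappa R)^{1/(2d+1)}$. By (2.3) we have $F_T=O(T^{2d-1})$, so $Q(T)=O(T^{2d})=O(\kappa R/T)$. Also $w(T)\asymp T/(\kappa R)$. The restriction on $R$ says that $T/(\kappa R)\ge1/\kappa$.

In the third case take $T=t=\sqrt{\kappa R}/\ln\kappa$, so that $\ln T\asymp\ln\kappa$. By (2.4) we have $Q(T)=O(T\ln^2\kappa)=O(\kappa R/T)$ and $w(T)\asymp T/(\kappa R)$. Again $T/(\kappa R)\ge1/\kappa$. □

A heavier tail thus gives fewer iterations. By (2.1), however, a bounded error limits how heavy the tail can be. This leads to a barrier that holds for all approximation functions.

**Theorem 3.2** *If $2(1+\beta)\le R\le\beta\kappa/(m-1)$, then, already for linear problems,*

$$N(\kappa,R)\ge\frac1{10}\sqrt{\frac{(m-1)\kappa R}{\beta}}.$$

*Conversely, if $4\le R\le\kappa/(m-1)$, then there is a smooth strict $\Pi$ with $\beta=1$, depending on $m$ and $\kappa R$, for which $N(\kappa,R)\le55\sqrt{m\kappa R}$.*

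*Proof.* Put $\sigma:=\sqrt{\beta/((m-1)\kappa R)}$ and $t:=\sigma\kappa R$. Then $w(t)\le\sigma$ by (2.1), and $1/\kappa\le\sigma$ by the restriction on $R$. So (3.10) gives $N\ge1/(10\sigma)$.

For the converse, put $T:=\sqrt{\kappa R/m}\ge1$ and apply Example 2.3 with

$$v(u):=\frac1{m\pi}\,\frac{\sqrt{2T}}{\sqrt u\,(2T+u)}.$$

For $1\le u\le T$, relation (2.4) gives $w(u)\ge v(2u)\ge1/(4\pi m\sqrt{Tu})$. Hence $F_T(h)\le4\pi m\sqrt{T/h}$ and $Q(T)\le8\pi mT$. Theorem 3.1 now gives $N\le1+(2+16\pi)\sqrt{m\kappa R}\le55\sqrt{m\kappa R}$. □

## 4 Revising The Parameter Through User Interaction

Theorem 3.2 applies to a decision maker who chooses $\varepsilon$ once. We now let the decision maker inspect the returned value and ask for a better one. Let $D$ be an upper bound on the initial error, and let $0<\eta\le D$ be the desired error.

**Algorithm 4.1** Revised Parameter

1. Take $x_0\in X$ with $p(x_0)-\lambda^*\le D$ and put $\varepsilon:=\kappa D$.
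2. Run Algorithm 2.1 from $x_0$, and let $(\lambda,x)$ be its output.
3. If $(1+\beta)\varepsilon\le\eta$, then return $(\lambda,x)$. Otherwise put $x_0:=x$, halve $\varepsilon$ and go to Step 2.

We compare this algorithm with an arbitrary *parameter rule*. Such a rule may choose a new $\varepsilon>0$ for every auxiliary problem, with full knowledge of (P). As in Algorithm 2.1, it moves to the minimizer only when $\phi_\varepsilon(\lambda)<-\varepsilon$. The relevant quantity is now

$$L(\kappa):=\sup_{u\ge1}\frac1{u\,\omega(u)}\in[2,\kappa].$$

Integrating $1/u\le L(\kappa)\,\omega(u)$ over $[1,\kappa]$ and using (2.1), we find

$$\ln\kappa\le(1+\beta)\,L(\kappa).\tag{4.1}$$

**Theorem 4.1** *Algorithm 4.1 returns a point with error at most $\eta$. It solves at most $6(1+\beta)L(\kappa)$ auxiliary problems for each value of $\varepsilon$, and it uses at most $2+\log_2((1+\beta)\kappa D/\eta)$ values.*

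*Conversely, if $L(\kappa)\ge12(2+\beta)$, then there is a linear problem with initial error $D$ on which every parameter rule has a run that needs at least*

$$\frac{L(\kappa)}{12(2+\beta)}\,\ln\frac D\eta$$

*auxiliary problems to reach the error $\eta$. If $\Pi$ is strict, then this holds for every run.*

*Proof.* Write $b:=1+\beta$ and $L:=L(\kappa)$. The accuracy follows from Lemma 2.2, and the number of values of $\varepsilon$ follows from Step 3. For the first value, Lemma 2.2 gives $h_1\le1$, so only one auxiliary problem is solved.

Every later run starts from a value $\lambda_1$ with $\phi_{2\varepsilon}(\lambda_1)\ge-2\varepsilon$. By Assumption 2.2,

$$\phi_\varepsilon(\lambda_1)\ge\phi_{2\varepsilon}(\lambda_1)-2\beta\varepsilon\ge-2b\varepsilon.$$

Hence $h_1\le2b$. Also $\lambda_1-\lambda^*\le2b\varepsilon$ by Lemma 2.2. If $h_1\le1$, then $K=0$. Otherwise we apply Lemma 3.1 with $R=2b$ and $T=4\kappa b$. Since $F_T\le L$, it gives

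$$K+1\le4+\tfrac12\log_2b+\tfrac12\log_2\kappa+\frac{2bL}{\ln2}.$$

The first two terms add up to at most $4b\le2bL$. By (4.1) the third is at most $bL/(2\ln2)$. The total is below $6bL$.

For the converse, choose $t\ge1$ with $t\,\omega(t)\le2/L$. Build problem (3.7) from $z$ and $i$ with $\mu_i\le2\omega(t)$, so that $G/\kappa\le3\omega(t)$. By Lemma 3.3, every move has $\varepsilon<\lambda G$, and for the minimizer described there,

$$\lambda-p(x)\le\frac{\lambda G}{\kappa}\,(1+t+\beta)\le3(2+\beta)\,t\,\omega(t)\,\lambda\le\frac{6(2+\beta)}{L}\,\lambda.$$

The coefficient of $\lambda$ on the right is at most $1/2$. Therefore one move lowers $\ln\lambda$ by at most $12(2+\beta)/L$. Since $\lambda^*=0$, the bound follows. □

By (4.1), the condition on $L(\kappa)$ holds for all large $\kappa$. For $\eta\le D/\kappa$, both bounds are then of order $L(\kappa)\ln(D/\eta)$, with constants that depend only on $\beta$. So for such targets, halving is an optimal parameter rule up to a constant factor, whatever the approximation function.

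**Corollary 4.1** *Fix $m$ and let $\kappa$ be sufficiently large. Then $L(\kappa)\asymp\kappa/\ln\kappa$ for the entropy-type function, $L(\kappa)\asymp\kappa^{1-1/(2d)}$ for the recursive function of depth $d$, and $L(\kappa)\asymp\ln^2\kappa$ for the log-Cauchy function. For the last function and all $m,\kappa\ge2$, Algorithm 4.1 solves at most*

$$24\,m\,\big(\pi^2+\ln^2(\kappa+1)\big)\Big(3+\log_2\frac{\kappa D}{\eta}\Big)$$

*auxiliary problems.*

*Proof.* For the entropy-type function, $u\,\omega(u)$ is at least $1/(m\sqrt\kappa)$ if $1\le u\le\frac12\ln\kappa$, and at least $(\ln\kappa)/(2\kappa)$ for larger $u$. It equals $(\ln\kappa)/\kappa$ at $u=\ln\kappa$.

For the recursive function, $u\,\omega(u)\asymp\max\{u^{1-2d},u/\kappa\}$. The right side is smallest at $u=\kappa^{1/(2d)}$.

For the log-Cauchy function, (2.4) gives $u\,\omega(u)\ge1/\big(2m(\pi^2+\ln^2(\kappa+1))\big)$ if $1\le u\le\kappa$, while $u\,\omega(u)\ge1$ for larger $u$. At $u=\kappa/\ln^2\kappa$ we have $u\,\omega(u)=O(1/\ln^2\kappa)$. The last claim now follows from Theorem 4.1 with $\beta=1$. □

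## 5 A Numerical Illustration

The differences can be seen on a single problem whose iterates are known in closed form. Take (3.7) with $m=2$, $i=2$, $\kappa=10^8$ and $\mu=(1-1/\kappa,\,1/\kappa)$, and let $\varepsilon=1$ and $D=10$. Each of our three functions has gradient $\mu$ at some point $z$, so the proof of Lemma 3.3 applies to all of them. While $\lambda_k\ge5$, the second ratio determines the step, and

$$\lambda_{k+1}=\lambda_k-\frac{G\lambda_k+C}{\kappa},\qquad G=2-\frac1\kappa,\quad C:=c_2-E.$$

The method without smoothing follows the same recursion with $C=0$. Halving the error therefore takes about $\frac\kappa2\ln\frac{20+C}{10+C}$ iterations. Table 2 gives rounded values of this expression.

**Table 2:** Iterations needed to reduce the error from 10 to 5

| Approximation function | $C$ | No. of iterations |
|---|---|---|
| None | $0$ | $3.5\times10^7$ |
| Entropy-type | $18.4$ | $1.5\times10^7$ |
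| Recursive | $5.0\times10^3$ | $1.0\times10^5$ |
| Log-Cauchy | $3.0\times10^5$ | $1.7\times10^3$ |

The guaranteed final errors $(1+\beta)\varepsilon$ of the three approximations all lie between $1.5$ and $2$. An analysis based on the error bound alone therefore cannot distinguish them.

## 6 Conclusion

We have determined the worst-case number of iterations of the smoothed Dinkelbach method in terms of the tail of the approximation function. In the ranges considered, the entropy-type function saves only a logarithmic factor over the linear dependence on $\kappa$, whereas the recursive function lowers the exponent. With a fixed parameter the best possible exponent is $1/2$. A heavy tail combined with a revised parameter makes the dependence polylogarithmic.

The upper bounds assume that the auxiliary problems are solved exactly, and it remains to find how much inexactness they tolerate. The lower bounds concern the method without normalization. The denominators in (3.7) are constant, so normalizing the ratios makes those particular problems easy. We have not analyzed how normalization interacts with heavy tails on general problems.

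## References

Audibert, J.-Y. and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *Proceedings of the 22nd Conference on Learning Theory*, 2009.

Ben-Tal, A. and M. Teboulle. Expected utility, penalty functions, and duality in stochastic nonlinear programming. *Management Science*, 32:1445–1466, 1986.

Birbil, Ş.İ., Fang, S.-C., Frenk, J.B.G. and S. Zhang. Recursive approximation of the high dimensional max function. *Operations Research Letters*, 33:450–458, 2005.

Birbil, Ş.İ., Frenk, J.B.G. and S. Zhang. Generalized fractional programming with user interaction. ERIM Report ERS-2004-033-LIS, Erasmus University Rotterdam, 2004.

Borde, J. and J.-P. Crouzeix. Convergence of a Dinkelbach-type algorithm in generalized fractional programming. *Zeitschrift für Operations Research*, 31:A31–A54, 1987.

Boyd, S. and L. El Ghaoui. Method of centers for minimizing generalized eigenvalues. *Linear Algebra and its Applications*, 188/189:63–111, 1993.

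Burke, J.V., Goldstein, A.A., Tseng, P. and Y. Ye. Translational cuts for convex minimization. In P.M. Pardalos, editor, *Complexity in Numerical Optimization*. World Scientific, 1993.

Crouzeix, J.-P., Ferland, J.A. and S. Schaible. An algorithm for generalized fractional programs. *Journal of Optimization Theory and Applications*, 47:35–49, 1985.

Crouzeix, J.-P., Ferland, J.A. and S. Schaible. A note on an algorithm for generalized fractional programs. *Journal of Optimization Theory and Applications*, 50:183–187, 1986.

Dadush, D., Koh, Z.K., Natura, B. and L.A. Végh. An accelerated Newton–Dinkelbach method and its application to two variables per inequality systems. *Mathematics of Operations Research*, 48:1934–1958, 2023.

Dinkelbach, W. On nonlinear fractional programming. *Management Science*, 13:492–498, 1967.

Lin, J.-Y. and R.-L. Sheu. Modified Dinkelbach-type algorithm for generalized fractional programs with infinitely many ratios. *Journal of Optimization Theory and Applications*, 126:323–343, 2005.

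Nemirovski, A. The long-step method of analytic centers for fractional problems. *Mathematical Programming*, 77:191–224, 1997.

Radzik, T. Newton's method for fractional combinatorial optimization. *Proceedings of the 33rd IEEE Symposium on Foundations of Computer Science*, 659–669, 1992.

Roubi, A. Convergence of prox-regularization methods for generalized fractional programming. *RAIRO Operations Research*, 36:73–94, 2002.

Samakhoana, T. and B. Grimmer. An elementary proof of the near optimality of LogSumExp smoothing. arXiv:2512.10825, 2025.

Strodiot, J.-J., Crouzeix, J.-P., Ferland, J.A. and V.H. Nguyen. An inexact proximal point method for solving generalized fractional programs. *Journal of Global Optimization*, 42:121–138, 2008.

Wang, J., Chen, H. and Y. Xia. Minimax-optimal root finding for monotone concave functions. arXiv:2612.46638, 2026.
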